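# Strong Duality for Multiobjective Control-Approximation Problems – A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wanka's strong duality theorem concerns convex multiobjective problems in normed spaces whose objectives are sums of a linear functional and a power of a norm. It assumes that the linear cone constraint satisfies Slater's condition and has a nonzero constant term. The value of each properly efficient point, in the sense of linear scalarization, is then attained at an efficient point of a dual problem. We prove this theorem, including its representation of the dual solution, from one separation argument and the weak duality estimate. No scalar duality theorem is quoted, and a single formula replaces the case analysis of the original proof.

**Key Words.** Multiobjective optimization, control-approximation problem, strong duality, separation of convex sets.

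## 1. Introduction

In a multiobjective control-approximation problem, states $x_1,\dots,x_m$ and a control $u$ are chosen so as to make the $m$ quantities

$$f_i(x,u)=\langle l_i,u\rangle+\alpha_i^{n_i}\|x_i-S_iu\|^{n_i}$$

small at the same time. Point-objective location problems and linear vector optimization problems are of this form. Wanka (Ref. 1, Theorem 4.1) proved strong duality for this class under Slater's condition, when the constant term $f$ of the constraint is nonzero. His theorem extends earlier results on location and approximation problems (Refs. 2-4).

The proof in Ref. 1 takes scalar strong duality from the treatment of an analogous problem in Ref. 5, and five optimality conditions from Ref. 6. It defines the vector multiplier in two cases. The optimality conditions are then used to compute the objective values in four cases and to check admissibility in two.

Among later related papers, Ref. 7 treats scalar problems with gauges, and Ref. 8 treats convex objectives with linear constraints by Fenchel-Rockafellar duality. For the finite-dimensional linear problem, Ref. 9 gives a short proof. It quotes linear programming duality and works with a different dual, which has an additional vector variable.

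The proof below is simpler than that of Ref. 1 in three respects.

1. One hyperplane supplies all multipliers and all dual constraints. It replaces the imported scalar duality theorem and needs no calculus of conjugates or subdifferentials.
2. The five optimality conditions are replaced by two equalities, which are read off from the weak duality estimate.
3. One formula defines the vector multiplier, and one line verifies it. The two formulae of Ref. 1 correspond to choices of a free parameter.

The theorem and both dual problems are Wanka's, and the weak duality estimate is a rearrangement of his. Obtaining multipliers by separation in the space of constraint and objective values is classical (Ref. 10, Chapter 8). The passage from a scalar to a vector multiplier when the constant term is nonzero goes back to the linear theory of Isermann and Jahn (Refs. 11-13). Formula (13) below is a construction of that kind, and is close to the rank-one construction of Ref. 9. What is offered here is the reduction of the whole proof to these elementary steps. I know of no shorter complete proof. All comparisons with Ref. 1 refer to its preprint version.

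## 2. Problem Formulation

Let $U,Y,Z,X_1,\dots,X_m$ be real normed spaces. Let $\hat K\subseteq U$, $K_0\subseteq Y$, $K_1\subseteq Z$ be convex cones containing $0$, and let $W_i\subseteq X_i$ be nonempty convex sets. Closedness, which Ref. 1 assumes, will not be needed. Put $X=\prod_i X_i$ and $W=\prod_i W_i$.

The remaining data are continuous linear maps $S_i:U\to X_i$, $B:U\to Z$, $C:Y\to Z$, elements $f\in Z$, $l_i\in U^*$, and numbers $\alpha_i\ge0$, $n_i\ge1$. A star marks topological duals, adjoints, and dual cones $K^*=\{q:\langle q,k\rangle\ge0\text{ for all }k\in K\}$. Sums run over $i=1,\dots,m$, and $\lambda>0$ means that $\lambda\in\mathbb R^m$ has positive coordinates.

The primal problem $(P)$ is to minimize $F=(f_1,\dots,f_m)^T$ over

$$A=\{(x,u,v)\in W\times\hat K\times K_0:\ Bu+Cv+f\in-K_1\}.$$

**Definition 2.1.** A point $(x^\circ,u^\circ,v^\circ)\in A$ is *properly efficient*, with weight $\lambda>0$, if it minimizes $\lambda^TF$ over $A$.

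For $p=(p_1,\dots,p_m)$ with $p_i\in X_i^*$, write

$$a_i(p)=n_i\alpha_iS_i^*p_i-l_i,\qquad h_i(p)=\inf_{y\in W_i}n_i\alpha_i\langle p_i,y\rangle+\kappa_i(p). \tag{1}$$

Here $\kappa_i(p)=(1-n_i)\|p_i\|^{n_i/(n_i-1)}$ if $n_i>1$ and $\alpha_i>0$, and $\kappa_i(p)=0$ otherwise. The value $h_i(p)=-\infty$ is allowed.

For $\lambda>0$, the scalar dual problem $(P_\lambda^*)$ is to maximize

$$d_\lambda(p,\gamma)=\sum\lambda_ih_i(p)-\langle\gamma,f\rangle$$

over the set $D_\lambda$ of pairs $(p,\gamma)$, $\gamma\in Z^*$, that satisfy

$$\|p_i\|\le1\quad\text{whenever }n_i=1, \tag{2}$$

$$\sum\lambda_ia_i(p)+B^*\gamma\in-\hat K^*,\qquad C^*\gamma\in-K_0^*,\qquad\gamma\in-K_1^*. \tag{3}$$

The vector dual problem $(P^*)$ has the variables $p$ and $\delta=(\delta_1,\dots,\delta_m)\in(Z^*)^m$. Its objective $G=(g_1,\dots,g_m)^T$ and its admissible set are

$$g_i(p,\delta)=h_i(p)-\langle\delta_i,f\rangle,\qquad \hat B=\Big\{(p,\delta):\ \Big(p,\sum\lambda_i\delta_i\Big)\in D_\lambda\text{ for some }\lambda>0\Big\}. \tag{4}$$

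These are the problems (3)-(5) and (11)-(12) of Ref. 1 in shorter notation. A vector $b$ *dominates* $b'$ if $b_i\ge b_i'$ for all $i$ and $b\ne b'$.

**Definition 2.2.** A point of $\hat B$ is *efficient* if its value under $G$ is dominated by no element of $G(\hat B)$.

The norm powers enter through one computation. For a continuous linear functional $q$ on a normed space, the definition of $\|q\|$ and a minimization in one variable give

$$\inf_r\big(\|r\|^n-n\langle q,r\rangle\big)=\inf_{s\ge0}\big(s^n-ns\|q\|\big)=
\begin{cases}(1-n)\|q\|^{n/(n-1)},&n>1,\\ 0,&n=1,\ \|q\|\le1,\\ -\infty,&n=1,\ \|q\|>1.\end{cases} \tag{5}$$

## 3. Weak Duality

We state weak duality together with the two inequalities behind it, because they will be used again in Section 4.

**Theorem 3.1.** Let $(x,u,v)\in A$.

(i) Let $\lambda>0$, $(p,\gamma)\in D_\lambda$ and $c_i=\langle a_i(p),u\rangle$. Then

$$h_i(p)-c_i\le f_i(x,u)\quad(i=1,\dots,m),\qquad\sum\lambda_ic_i\le\langle\gamma,f\rangle, \tag{6}$$

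and consequently

$$d_\lambda(p,\gamma)\le\sum\lambda_i\big(h_i(p)-c_i\big)\le\lambda^TF(x,u). \tag{7}$$

(ii) No element of $G(\hat B)$ dominates $F(x,u)$.

**Proof.** (i) Put $r_i=\alpha_i(x_i-S_iu)$. Then $\kappa_i(p)\le\|r_i\|^{n_i}-n_i\langle p_i,r_i\rangle$. This follows from (2) and (5) if $\alpha_i>0$, and both sides vanish if $\alpha_i=0$. Taking $y=x_i$ in (1), we obtain

$$h_i(p)\le n_i\alpha_i\langle p_i,x_i\rangle+\|r_i\|^{n_i}-n_i\langle p_i,r_i\rangle=f_i(x,u)+c_i.$$

The three conditions in (3), used in turn, give

$$\sum\lambda_ic_i\le-\langle\gamma,Bu\rangle\le-\langle\gamma,Bu+Cv\rangle\le\langle\gamma,f\rangle.$$

This proves (6), and hence (7).

(ii) For $(p,\delta)\in\hat B$ choose $\lambda>0$ as in (4). By (7),

$$\lambda^TG(p,\delta)=d_\lambda\Big(p,\sum\lambda_i\delta_i\Big)\le\lambda^TF(x,u),$$

which excludes domination. □

## 4. Strong Duality

Only the following two forms of the Hahn-Banach theorem are quoted (see Ref. 10, Chapter 5, or Ref. 13, Chapter 3). They hold in every real normed space.

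- **(H1)** If $E$ is convex, $\operatorname{int}E\ne\emptyset$ and $\zeta\notin\operatorname{int}E$, then some continuous linear functional $\varphi$ satisfies $\varphi\ge\varphi(\zeta)$ on $E$ and $\varphi>\varphi(\zeta)$ on $\operatorname{int}E$.
- **(H2)** For each nonzero vector, some continuous linear functional takes the value $1$ at it.

**Theorem 4.1** (Wanka). Suppose that $f\ne0$ and that some $(\bar x,\bar u,\bar v)\in A$ satisfies

$$B\bar u+C\bar v+f\in\operatorname{int}(-K_1). \tag{8}$$

Let $(x^\circ,u^\circ,v^\circ)$ be properly efficient with weight $\lambda$.

(i) The problem $(P_\lambda^*)$ has a solution, and its maximum equals $\lambda^TF(x^\circ,u^\circ)$.

(ii) For every solution $(p,\gamma)$ of $(P_\lambda^*)$ there is a $\delta$ such that $(p,\delta)\in\hat B$ is efficient and

$$F(x^\circ,u^\circ)=G(p,\delta).$$

With $c_i=\langle a_i(p),u^\circ\rangle$ and any $e\in Z^*$ such that $\langle e,f\rangle=1$, one may take

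$$\delta_i=\frac{c_i}{\langle\gamma,f\rangle}\,\gamma\quad\text{if }\langle\gamma,f\rangle\ne0,\qquad\quad
\delta_i=\frac{\gamma}{m\lambda_i}+c_ie\quad\text{if }\langle\gamma,f\rangle=0. \tag{9}$$

Part (i) is equation (13) of Ref. 1, and (9) is its formula (20).

**Proof.** (i) Put $\mu=\lambda^TF(x^\circ,u^\circ)$. We make the arguments of the norms and the slack of the constraint independent variables. For $w=(x,u,v,k,r)$ in $M=W\times\hat K\times K_0\times K_1\times X$, define

$$J(w)=\sum\lambda_i\big(\langle l_i,u\rangle+\|r_i\|^{n_i}\big),$$

$$R(w)=\Big(\big(\alpha_i(x_i-S_iu)-r_i\big)_{i=1}^m,\ Bu+Cv+f+k\Big)\in X\times Z.$$

Since $M$ and $J$ are convex and $R$ is affine, the set

$$E=\{(R(w),t):\ w\in M,\ t\ge J(w)\}\subseteq X\times Z\times\mathbb R$$

is convex. If $R(w)=0$, then $(x,u,v)\in A$ and $J(w)=\lambda^TF(x,u)\ge\mu$. Hence $E$ contains no point $(0,0,t)$ with $t<\mu$, and so $(0,0,\mu)\notin\operatorname{int}E$.

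On the other hand, $(0,0,\bar t)\in\operatorname{int}E$ for any fixed $\bar t>\lambda^TF(\bar x,\bar u)$. Indeed, for $(y,z,t)$ near $(0,0,\bar t)$ take $w=(\bar x,\bar u,\bar v,k,r)$ with

$$k=z-(B\bar u+C\bar v+f),\qquad r_i=\alpha_i(\bar x_i-S_i\bar u)-y_i.$$

Then $R(w)=(y,z)$, while $k\in K_1$ by (8) and $J(w)<t$ by continuity of the norms.

Apply (H1) with $\zeta=(0,0,\mu)$. Since $\varphi(0,0,\bar t)>\varphi(0,0,\mu)$ and $\bar t>\mu$, the coefficient of $t$ in $\varphi$ is positive. After scaling $\varphi$, we can therefore write

$$\varphi(y,z,t)=t+\sum\lambda_in_i\langle p_i,y_i\rangle-\langle\gamma,z\rangle\quad\text{with }p_i\in X_i^*,\ \gamma\in Z^*. \tag{10}$$

Sorted by variables, the inequality $\mu\le\varphi(R(w),J(w))$ reads

$$\begin{aligned}\mu\le{}&\sum\lambda_i\Big(n_i\alpha_i\langle p_i,x_i\rangle+\|r_i\|^{n_i}-n_i\langle p_i,r_i\rangle\Big)-\langle\gamma,f\rangle\\&-\Big\langle\sum\lambda_ia_i(p)+B^*\gamma,\,u\Big\rangle-\langle C^*\gamma,v\rangle-\langle\gamma,k\rangle.\end{aligned} \tag{11}$$

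It holds for all $w\in M$, so the variables may be varied one at a time.

Each of the last three pairings in (11) is bounded above on its cone, and is therefore nonpositive there. This is (3). Likewise, $\inf_{r_i}(\|r_i\|^{n_i}-n_i\langle p_i,r_i\rangle)$ is finite, which gives (2) by (5). Thus $(p,\gamma)\in D_\lambda$.

This infimum is at most $\kappa_i(p)$: use (5) if $\alpha_i>0$, and $r_i=0$ if $\alpha_i=0$. Setting $u,v,k$ equal to zero in (11) and taking the infimum over $x$ and $r$ therefore yields $\mu\le d_\lambda(p,\gamma)$. By (7), $d_\lambda\le\mu$ on all of $D_\lambda$, and (i) follows.

(ii) Let $(p,\gamma)$ be any solution of $(P_\lambda^*)$. At the point $(x^\circ,u^\circ,v^\circ)$, both ends of (7) equal $\mu$. As $\lambda>0$, every inequality in (6) is then an equality:

$$h_i(p)-c_i=f_i(x^\circ,u^\circ)\quad(i=1,\dots,m),\qquad\sum\lambda_ic_i=\langle\gamma,f\rangle. \tag{12}$$

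Take any $e\in Z^*$ with $\langle e,f\rangle=1$, which exists by (H2), and set

$$\delta_i=c_ie+\frac{\gamma-\langle\gamma,f\rangle e}{m\lambda_i}. \tag{13}$$

Then

$$\langle\delta_i,f\rangle=c_i,\qquad\sum\lambda_i\delta_i=\langle\gamma,f\rangle e+\gamma-\langle\gamma,f\rangle e=\gamma.$$

The first identity and (12) give $G(p,\delta)=F(x^\circ,u^\circ)$. The second gives $(p,\delta)\in\hat B$. Efficiency follows from Theorem 3.1(ii).

Finally, (13) becomes the first formula of (9) for the choice $e=\gamma/\langle\gamma,f\rangle$, and it is the second formula when $\langle\gamma,f\rangle=0$. □

**Remark 4.1.** Slater's condition is used only to find an interior point of $E$, and $f\ne0$ only to find $e$. As is known from the linear theory (see Ref. 9), the assumption $f\ne0$ cannot be dropped. For example, let $m=2$, let all spaces be $\mathbb R$ and all cones $\mathbb R_+$, and take $\alpha_1=\alpha_2=0$, $l_1=1$, $l_2=-1$, $B=-1$, $C=0$, $f=0$. Then $F=(u,-u)^T$, and every admissible point is properly efficient with weight $(1,1)^T$. Condition (8) holds with $\bar u=1$. However, $G\equiv0$, so the value $(1,-1)^T$ is not attained in $(P^*)$.
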